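# The number of facets of relaxations of box-constrained quadratic programs with fixed charge variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin and Vandenbussche described the convex hull of one row of a complementarity reformulation of box-constrained quadratic programs with fixed charges. For $n$ variables, their description has $O(3^n)$ inequalities. We determine how large such a description must become, in the worst case over all data, when it covers $k$ rows or includes the binary variables. Without the binary variables there is a threshold at $k=\log_4 n$. Fix $\epsilon\in(0,1)$. If $k\to\infty$ and $k\le(1-\epsilon)\log_4 n$, the maximum number of facets is $4^{(1+o(1))kn}$. If $(1+\epsilon)\log_4 n\le k\le n$, it is $(2n/k)^{\Theta(kn)}$. With the binary variables, a single row can already give $2^{n^2/2^{O(\log^* n)}}$ facets, while the whole reformulation never has more than $2^{O(n^2)}$. The same lower bound holds for mixed 0–1 knapsack polytopes with bounded continuous variables.

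**Keywords** Quadratic programming · Fixed charges · Complementarity constraints · Facets · Mixed 0–1 knapsack

## 1 Introduction

We consider the fixed cost quadratic program

$$\max\Big\{\tfrac12x^TQx+c^Tx-f^T\delta \;:\; 0\le x\le\delta,\ \delta\in\{0,1\}^n\Big\},\tag{FCQP}$$

where $Q$ is symmetric and may be indefinite. Building on Giannessi and Tomasin [8], Lin and Vandenbussche [12] rewrote FCQP as a mixed integer linear program with complementarity constraints. It has one stationarity equation, or *row*, for each variable. They then listed the facets of the relaxation that keeps one row and drops $\delta$. This extended the work of Vandenbussche and Nemhauser [15] on the problem without fixed charges.

Their list has a simple form. Apart from $O(n2^n)$ inequalities, each member is specified by giving every variable one of three labels. There are two natural ways to strengthen the result. One is to keep several rows. The other, proposed at the end of [12], is to treat integrality and complementarity together. We show how far a description of this kind can be carried in either direction. Our results concern the worst case over all data, for fixed $\epsilon\in(0,1)$ and large $n$.

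- For $k\le(1-\epsilon)\log_4n$ rows, indexing the facets takes $4^{k-o(k)}$ labels per variable as $k$ grows, and $8\cdot4^k$ labels are enough. The one-row result would suggest $3^k$.
- For $k\ge(1+\epsilon)\log_4n$ rows, the number of labels per variable jumps to $(2n/k)^{\Theta(k)}$. In particular, all $n$ rows give $2^{\Theta(n^2)}$ facets.
- If $\delta$ is kept, one row gives $2^{n^2/2^{O(\log^*n)}}$ facets. The exponent is optimal up to the factor $2^{O(\log^*n)}$.

Throughout, $\log$ has base 2, and $\log^*n$ is the number of applications of $\log$ needed to bring $n$ down to at most 1.

The closest extremal results that we know concern 0/1 polytopes. In dimension $d$, their maximum number of facets is $2^{\Theta(d\log d)}$, by the lower bound of Bárány and Pór [3] and the upper bound of Fleiner, Kaibel and Rote [7]. So $O(\log n)$ rows, or one row together with $\delta$, can produce more facets than any 0/1 polytope of the same dimension. Our last construction also applies to single-node fixed charge flow sets [13] and to mixed 0–1 knapsack sets [14]. We know of no earlier lower bound beyond $2^{O(n\log n)}$ for those sets. Recent work on optimality conditions in quadratic programming [17,18] studies bounds and tree sizes rather than numbers of facets.

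The bounds limit explicit descriptions in the original variables. They do not show that separation is hard. Indeed, without $\delta$, disjunctive programming [2] gives an extended formulation with $O(4^kn)$ inequalities.

Section 2 defines the relaxations and states the theorems. Section 3 proves all the upper bounds. Section 4 constructs polytopes with many facets from parallel sections of a cube. Section 5 realizes them as faces of multi-row relaxations. Section 6 treats the binary variables, and Section 7 collects some remarks.

## 2 Multi-row relaxations

Let $N=\{1,\dots,n\}$ and $g_i(x)=c_i+\sum_{j\in N}q_{ij}x_j$. The reformulation in [12] has three multipliers $y_i^0,y_i^1,z_i$ for each $i\in N$. They satisfy

$$\begin{gathered}
y_i^0+y_i^1-z_i=g_i(x),\qquad y_i^0,y_i^1,z_i\ge0,\\
y_i^1(1-x_i)=z_ix_i=y_i^0x_i=y_i^0z_i=0.
\end{gathered}\tag{1}$$

For $I\subseteq N$, define

$$\begin{aligned}
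R_I&=\{(y_I^0,y_I^1,z_I,x): x\in[0,1]^n,\ (1)\text{ holds for all }i\in I\},\\
R_I^\delta&=\{(y_I^0,y_I^1,z_I,x,\delta):(y_I^0,y_I^1,z_I,x)\in R_I,\ x\le\delta,\ \delta\in\{0,1\}^n\}.
\end{aligned}$$

Thus $R_{\{i\}}$ is the one-row relaxation of [12], and $R_N^\delta$ is the feasible set of the whole reformulation.

The complementarity conditions in (1) hold exactly when row $i$ is in at least one of four *states*:

$$\begin{array}{ll}
\mathsf Z:\ x_i=0,\ y_i^0=y_i^1=0,\qquad&\mathsf Y^0:\ x_i=0,\ y_i^1=z_i=0,\\
\ast:\ y_i^0=y_i^1=z_i=0,&\mathsf Y^1:\ x_i=1,\ y_i^0=z_i=0.
\end{array}$$

In each state, a nonzero multiplier equals $|g_i(x)|$. Hence $R_I$ and $R_I^\delta$ are finite unions of polytopes.

Let $F(n,k)$ and $F^\delta(n,k)$ be the largest numbers of facets of $\operatorname{conv}(R_I)$ and $\operatorname{conv}(R^\delta_I)$, respectively. The maxima range over all symmetric $Q\in\mathbb R^{n\times n}$, all $c\in\mathbb R^n$ and all $I$ with $|I|=k$.

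We now state the main results, whose proofs occupy Sects. 3–6. In each statement, $C$ is a sufficiently large absolute constant.

**Theorem 1** *Fix $\epsilon\in(0,1)$. If $n$ is sufficiently large and $1\le k\le(1-\epsilon)\log_4n$, then*

$$\big(2k-C\sqrt k\,\log(2k)\big)\,n\;\le\;\log F(n,k)\;\le\;(2k+3)\,n.$$

**Theorem 2** *Fix $\epsilon\in(0,1)$. If $n$ is sufficiently large and $(1+\epsilon)\log_4n\le k\le n$, then*

$$\frac{\epsilon}{C}\,kn\log\frac{2n}k\;\le\;\log F(n,k)\;\le\;C\,kn\log\frac{2n}k.$$

**Theorem 3** *If $n$ is sufficiently large and $1\le k\le n$, then*

$$\frac{n^2}{C^{\log^*n}}\;\le\;\log F^\delta(n,k)\;\le\;Cn^2.$$

*The lower bound holds for matrices $Q$ whose nonzero entries all lie in one row and the corresponding column.*

For comparison, we illustrate the one-row case.

*Example 1* Let $q_{ii}=0$, $q_{ij}=1$ for $j\ne i$, and $c_i=-H$, where $H=(n-1)/2$. Take disjoint sets $A,B\subseteq N\setminus\{i\}$ with $B\neq\emptyset$ and $|A|,|B|<H$. Theorem 2 of [12] gives the facet-defining inequality

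$$z_i+\sum_{j\in A}x_j+(H-|A|)\,x_i+\frac{H-|A|}{H-|B|}\Big(y_i^0-\sum_{j\in B}x_j\Big)\le H.$$

The three labels record whether $j$ lies in $A$, in $B$, or in neither. There are $(1-o(1))3^{n-1}$ such inequalities. So one row has four states but needs only three labels. Theorem 1 shows that, with many rows, all four states contribute to the growth rate.

## 3 Basic results

Our lower bounds come from faces. If an inequality is valid for a finite union of polytopes $R$, the points of $R$ at which it is tight generate a face of $\operatorname{conv}(R)$. This step may be repeated. Every facet of a face is the intersection of that face with a facet of the polytope. So a polytope has at least as many facets as any of its faces.

**Lemma 4** *An arbitrary equation $\gamma+\sum_j\beta_jx_j=0$ can be imposed on $R_I$ by adding one variable together with its row and passing to a face.*

*Proof* Add an index $i$ to $N$ and to $I$. Set $c_i=\gamma$, $q_{ii}=0$ and $q_{ij}=q_{ji}=\beta_j$. On the face $x_i=y_i^0=y_i^1=z_i=0$, the old rows are unchanged and row $i$ is the required equation. □

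We can also *pad* an instance by adding variables with zero data, inside or outside $I$, and fixing them at zero. Consequently, an instance with at most $k$ variables in $I$ and at most $n-k$ outside $I$ gives a lower bound on $F(n,k)$.

The upper bounds all follow from the next result.

**Proposition 5** *Let $P=\{w\in\mathbb R^d:Aw=b,\ 0\le w\le u\}$, where $A$ has $k\ge1$ rows and $u\in(0,\infty]^d$. Let $P_1,\dots,P_K$ be polytopes, each obtained from $P$ by fixing some variables at bounds. Put $r=\min\{K,d\}$. Then $\operatorname{conv}(P_1\cup\dots\cup P_K)$ has at most*

$$K^r\,\big(6+6\min\{r,d/k\}\big)^{d+rk}$$

*facets.*

*Proof* Let $\Phi$ be a facet, obtained by maximizing $\alpha^Tw$. Its affine hull is spanned by at most $d$ vertices, each lying in some $P_l$. Hence there is a sequence $l_1,\dots,l_r$, with repetitions allowed, such that the sets $\Phi\cap P_{l_t}$ are nonempty and their union affinely spans $\Phi$. These sets determine $\Phi$.

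The set $\Phi\cap P_{l_t}$ consists of the maximizers of $\alpha^Tw$ over $P_{l_t}$. Let $\lambda^t\in\mathbb R^k$ be optimal dual multipliers for $Aw=b$ in that linear program. By complementary slackness, the set is determined by $l_t$ and the signs of the reduced costs $\alpha_j-A_j^T\lambda^t$, where $A_j$ is column $j$. Therefore $\Phi$ is determined by one of $K^r$ sequences and by the signs of $s=rd$ fixed linear forms in the $D=d+rk$ variables $(\alpha,\lambda^1,\dots,\lambda^r)$.

We use the standard count of cells in a hyperplane arrangement. Let $S(s,D)$ be the maximum number of sign vectors of $s$ linear forms on $\mathbb R^D$. A new hyperplane splits only the cells that it meets, each into at most three parts. Thus $S(s,D)\le S(s-1,D)+2S(s-1,D-1)$, and

$$S(s,D)\le\sum_{i=0}^D2^i\binom si\le2^D\binom{s+D}D\le(6+6s/D)^D.$$

Finally, $s/D\le\min\{r,d/k\}$. □

*Proof of the upper bounds in Theorems 1–3* For $R_I$, choosing a state for every row lets us apply Proposition 5 with $d=n+3k$ and $K=4^k$. If $4^k\le n^{1-\epsilon}$, then $r=4^k$ and

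$$\log F(n,k)\le2k4^k+(n+3k+k4^k)(2k+\log7.5).$$

This is at most $(2k+3)n$ for large $n$, because $k^24^k=o(n)$.

For arbitrary $k$ we have $r\le d\le4n$, so

$$\log F(n,k)\le8kn+8kn\log(30n/k)\le48\,kn\log(2n/k).$$

For $R_I^\delta$, we also fix $\delta$, and we fix $x_j=0$ wherever $\delta_j=0$. Now $d\le5n$ and $K\le8^n$, which gives

$$\log F^\delta(n,k)\le15n^2+10kn\log(36n/k)=O(n^2).\qquad\square$$

## 4 Parallel sections of a cube

Given a matrix $A$ with $t$ columns and vectors $b^0,\dots,b^L$, define

$$P_l=\{w\in[0,1]^t:Aw=b^l\},\qquad
\mathcal C=\operatorname{conv}\bigcup_{l=0}^L\{e_l\}\times P_l,\tag{2}$$

where $e_0,\dots,e_L$ are the unit vectors of $\mathbb R^{L+1}$. We write points of $\mathcal C$ as $(\mu,w)$. This is the Cayley embedding of the sections $P_l$. Its relation to their Minkowski sum and to fiber polytopes is classical [4,9]. We need $\mathcal C$ to have many facets while $A$ has few rows.

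### 4.1 A long parametric path

The following lemma is a version of the deformed product construction of Amenta and Ziegler [1]. We prove it in the form that we need.

**Lemma 6** *Let $p\ge0$ and $M\ge2$ be integers. There are a system $G\xi\le h$ of $p(M+1)$ inequalities in $\mathbb R^{2p}$, vectors $\varphi,\psi\in\mathbb R^{2p}$, and a set $V$ of $M^p$ vertices of the system with the following property. For each $v\in V$ there are a scalar $\theta(v)$ and a vector $\pi(v)\ge0$, positive exactly on the inequalities tight at $v$, such that*

$$G^T\pi(v)=\psi+\theta(v)\varphi.\tag{3}$$

*Proof* We use induction on $p$ and also maintain $0\le\theta(v)<M$. For $p=0$, take the single point of $\mathbb R^0$ and $\theta=0$.

For the inductive step, choose $\Gamma>2M\max_{v\in V}|\varphi^Tv|$. Add two scalar variables $\xi',\xi''$ and the inequalities

$$\xi'+j\xi''-(-1)^jM\varphi^T\xi\le\Gamma j^2,\qquad j=0,\dots,M.$$

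For $v\in V$, the sequence $\Gamma j^2+(-1)^jM\varphi^Tv$ has positive second differences. Hence, for each $i\in\{0,\dots,M-1\}$, there is a vertex $(v,\xi',\xi'')$ at which the tight new inequalities are exactly those numbered $i$ and $i+1$. This gives $M|V|$ vertices.

Choose $\tau\in(0,1)$ with $(-1)^iM(1-2\tau)=\theta(v)$. Use the multipliers $\pi(v)$ on the old inequalities, and $1-\tau$ and $\tau$ on the two tight new ones. The terms in $\varphi$ cancel, and the resulting linear form is

$$(\psi^T\xi+\xi')+(i+\tau)\,\xi''.$$

So the new data are $(\psi,1,0)$ in place of $\psi$, $(0,0,1)$ in place of $\varphi$, and $\theta=i+\tau$. □

### 4.2 Independent choices in each section

**Proposition 7** *Let $L\ge2$, $m\ge1$, $p\ge0$ and $M\ge2$ be integers. There is a polytope (2), where $A$ has $2p+2$ rows and $t=p(M+1)+(m+1)L+1$ columns, with at least*

$$M^{pL}\,\frac{(mL)!}{(m!)^L}\tag{4}$$

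*facets.*

*Proof* Take the data of Lemma 6. Rescale $\varphi$, and the values $\theta(v)$ inversely, so that $|\varphi^Tv|<\frac12$ for all $v\in V$.

A *choice* consists of vertices $v_1,\dots,v_L\in V$ and a map $\sigma:\{1,\dots,mL\}\to\{1,\dots,L\}$ that takes each value exactly $m$ times. The number of choices is (4). We construct a different facet for each.

*The matrix and the objective.* We specify each column $A_j$ by the linear form $A_j^T\lambda$, where $\lambda=(\kappa,\nu,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{2p}$. The table also defines an objective $\alpha$. Only $\alpha$ depends on the choice.

| Columns | Linear form | Coefficient in $\alpha$ |
|---|---|---|
| path columns, $i=1,\dots,p(M+1)$ | $h_i\kappa-(G\xi)_i$ | $0$ |
| level columns, $i=1,\dots,L$ | $\nu-i\kappa$ | $0$ |
| one scale column | $\kappa$ | $1$ |
| free columns, $j=1,\dots,mL$ | $\nu+\varphi^T\xi$ | $\sigma(j)+\varphi^Tv_{\sigma(j)}$ |

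Put $\lambda^0=0$ and $\lambda^l=(1,l,v_l)$ for $l\ge1$. Let $E_l$ be the set of columns whose reduced cost $\alpha_j-A_j^T\lambda^l$ is zero.

For $l=0$, the set $E_0$ consists of the path and level columns, and all other reduced costs are positive. For $l\ge1$, the reduced costs are as follows:

- path column $i$ has reduced cost $(Gv_l-h)_i\le0$;
- level column $i$ has reduced cost $i-l$;
- the scale column has reduced cost $0$;
- the reduced cost of free column $j$ has the sign of $\sigma(j)-l$.

*The sections.* Let $\bar w^l_j$ be $0$, $\frac12$ or $1$ according as the reduced cost of column $j$ at $\lambda^l$ is negative, zero or positive, with one exception: for $l\ge1$, set $\bar w^l_j=0$ on all path columns. The free columns are identical and $\sigma$ takes each value $m$ times. Hence $A\bar w^l$ does not depend on the choice.

Set $w^0=\bar w^0$. For $l\ge1$, write $\pi=\pi(v_l)$ and $\theta=\theta(v_l)$. Obtain $w^l$ from $\bar w^l$ by adding

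- $\eta\pi_i$ on each path column $i$,
- $-\eta\theta$ on level column $l$,
- $-\eta(h^T\pi+l\theta)$ on the scale column, and
- $\eta\theta/m$ on each free column $j$ with $\sigma(j)=l$.

Only entries in $E_l$ change. Fix one $\eta>0$, small enough that $0<w_j^l<1$ for all $j\in E_l$, all $l$ and all choices. By (3), these additions change the linear form $\lambda^TAw$ by

$$\eta\Big[\kappa h^T\pi-(\psi+\theta\varphi)^T\xi-\theta(\nu-l\kappa)-(h^T\pi+l\theta)\kappa+\theta(\nu+\varphi^T\xi)\Big]=-\eta\,\psi^T\xi.$$

Thus $b^l:=Aw^l$ is independent of the choice, and so is $\mathcal C$.

*The faces.* By complementary slackness, the maximizers of $\alpha^Tw$ over $P_l$ form the set

$$\Phi_l=\{w\in P_l:w_j=w_j^l\text{ for all }j\notin E_l\}.$$

The inequality $\alpha^Tw\le\sum_l\mu_l\,\alpha^Tw^l$ is therefore valid for $\mathcal C$. It defines the face $\Phi=\operatorname{conv}\bigcup_l\{e_l\}\times\Phi_l$.

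Consider a second choice, marked by tildes. If $\tilde\sigma(j)\ne\sigma(j)$, then free column $j$ lies in $\tilde E_l\setminus E_l$ for $l=\tilde\sigma(j)$. If $\tilde v_l\ne v_l$, then some inequality is tight at $\tilde v_l$ but not at $v_l$, so a path column lies in $\tilde E_l\setminus E_l$. In either case $\tilde w^l$ has a fractional entry outside $E_l$, and $(e_l,\tilde w^l)\in\tilde\Phi\setminus\Phi$. Hence the faces are distinct. They are also proper, because there are at least two choices.

*The dimension.* Since $w^l$ is fractional on $E_l$, the direction space of $\Phi_l$ is

$$D_l=\{d\in\ker A:d_j=0\text{ for all }j\notin E_l\}.$$

We have $\dim\Phi=L+\dim\sum_lD_l$ and $\dim\mathcal C\le L+\dim\ker A$. So it suffices to show that every $\beta$ orthogonal to all $D_l$ lies in the span of $\alpha$ and the rows of $A$.

For such a $\beta$, there are vectors $\zeta^l$ with $\beta_j=A_j^T\zeta^l$ for all $j\in E_l$. Subtract $A^T\zeta^0$ from $\beta$, and then subtract a multiple of $\alpha$, adjusting the $\zeta^l$ accordingly. We may then assume that $\beta$ vanishes on the path, level and scale columns.

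Fix $l\ge1$ and write $\zeta^l=(\kappa,\nu,\xi)$. The scale column gives $\kappa=0$. Level column $l$ then gives $\nu=0$. The path columns in $E_l$ give $\xi=0$, because $v_l$ is a vertex. Every free column lies in some $E_l$ with $l\ge1$, so $\beta=0$. □

## 5 Relaxations without the binary variables

### 5.1 Selecting one section

To obtain (2) as a face, we must force $\mu$ to be a unit vector. About $\log L$ binary variables can do this, as in the logarithmic formulations of Vielma and Nemhauser [16]. We show that about $\log_4L$ rows of (1) suffice.

Valid inequalities will distinguish the states $\mathsf Z$ and $\mathsf Y^1$ from the others. The difficulty is to distinguish $\mathsf Y^0$ from $\ast$. For this we use a small number of checksum equations.

**Proposition 8** *Let $\mathcal C$ be as in (2), where $A$ has $r$ rows and $t$ columns. In each of the following cases there is an instance for which a face of $\operatorname{conv}(R_I)$ is affinely isomorphic to $\mathcal C$.*

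(a) *There are $L+t+r+2$ variables, all in $I$.*

(b) *There are $a^2+2a+r+1$ variables in $I$ and $L+1+t$ variables outside $I$. Here $a$ is any positive integer with $L+1\le\big(4^a/(a+1)\big)^a$.*

*Proof* In both cases the vector $x$ includes $\mu\in[0,1]^{L+1}$ and $w\in[0,1]^t$. We use Lemma 4 to impose the $r+1$ equations

$$\sum_l\mu_l=1,\qquad Aw=\sum_l\mu_lb^l.\tag{5}$$

(a) Before imposing (5), give $\mu_l$ the row $g=\mu_l$, and give $w_j$ the row $g=0$. By (1), the row of $\mu_l$ says that $\mu_l\in\{0,1\}$, $y^1=\mu_l$ and $y^0=z=0$. The row of $w_j$ says only that its multipliers vanish. The claim follows.

(b) *The instance.* For some $h\in\{0,\dots,a\}$, at least $4^a/(a+1)$ strings in $\{\mathsf Z,\mathsf Y^0,\ast,\mathsf Y^1\}^a$ have exactly $h$ stars. Assign distinct $a\times a$ arrays of symbols to $l=0,\dots,L$, so that each horizontal line of each array has exactly $h$ stars.

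Put $\eta_i=(4a^2)^{-i}$ for $i=1,\dots,a$. The symbol in position $(i,j)$ of array $l$ determines two numbers:

| Symbol | $\mathsf Z$ | $\mathsf Y^0$ | $\ast$ | $\mathsf Y^1$ |
|---|---|---|---|---|
| $s_{ij}^l$ | $-1$ | $1/2$ | $\eta_i$ | $2$ |
| $x_{ij}^l$ | $0$ | $0$ | $\eta_i$ | $1$ |

Leave $\mu$ and $w$ outside $I$. Put $a^2$ variables $x_{ij}$ in $I$, with rows

$$g_{ij}=s_{ij}-x_{ij},\qquad\text{where } s_{ij}=\sum_l\mu_ls_{ij}^l.$$

These rows extend to a symmetric matrix $Q$. Let $d_{ij}=x_{ij}-\sum_l\mu_lx_{ij}^l$. In addition to (5), impose the $2a$ equations

$$\sum_jd_{ij}=0\quad\text{for all }i,\qquad\qquad\sum_id_{ij}=0\quad\text{for all }j.\tag{6}$$

*The states $\mathsf Z$ and $\mathsf Y^1$.* Let $\mu_{ij}(\mathsf S)$ be the total weight, under $\mu$, of the arrays that have symbol $\mathsf S$ in position $(i,j)$. If $z_{ij}>0$, then $x_{ij}=0$ and $z_{ij}=-\sum_l\mu_ls_{ij}^l$. If $y_{ij}^1>0$, then $x_{ij}=1$ and $y_{ij}^1=\sum_l\mu_l(s_{ij}^l-1)$. Hence the inequalities

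$$z_{ij}\le\mu_{ij}(\mathsf Z),\qquad y_{ij}^1\le\mu_{ij}(\mathsf Y^1)\tag{7}$$

are valid. Pass to the face on which all of them are tight, and consider a point of $R_I$ on that face.

In the expression for $z_{ij}$, every array with a symbol other than $\mathsf Z$ has a negative coefficient. So $\mu_{ij}(\mathsf Z)>0$ forces $\mu_{ij}(\mathsf Z)=1$ and $x_{ij}=0$. In the same way, $\mu_{ij}(\mathsf Y^1)>0$ forces $\mu_{ij}(\mathsf Y^1)=1$ and $x_{ij}=1$. In both cases $d_{ij}=0$.

Call the remaining positions *undecided*, and write $\rho_{ij}=\mu_{ij}(\ast)$. At an undecided position, $s_{ij}=(1-\rho_{ij})/2+\eta_i\rho_{ij}$ lies in $(0,1)$. Thus (1) gives $x_{ij}\in\{0,s_{ij}\}$, and

$$d_{ij}=\begin{cases}(1-\rho_{ij})/2&\text{if }x_{ij}=s_{ij},\\-\eta_i\rho_{ij}&\text{if }x_{ij}=0.\end{cases}\tag{8}$$

*The states $\mathsf Y^0$ and $\ast$.* Split the undecided positions of line $i$ into the set $S_i$, where $x_{ij}=s_{ij}$, and the set $T_i$, where $x_{ij}=0$. Define

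$$u_i=\sum_{j\in S_i}(1-\rho_{ij}),\qquad v_i=\sum_{j\in T_i}\rho_{ij}.$$

Every array has $h$ stars in line $i$, so $v_i-u_i=h-|S_i|$ is an integer. By (6) and (8), $u_i=2\eta_iv_i$. There are two possibilities.

- If $v_i=0$, then $u_i=0$. Hence $d_{ij}=0$ and $\rho_{ij}\in\{0,1\}$ throughout line $i$.
- If $v_i>0$, then $v_i-u_i$ is a positive integer, so $1\le v_i\le a$. The positive and the negative entries of $d$ in line $i$ each have total magnitude $\eta_iv_i$. Therefore $\eta_i/a\le\max_j|d_{ij}|\le a\eta_i$.

Suppose that the second possibility occurs, and take the smallest such $i$. Choose $j$ with $|d_{ij}|\ge\eta_i/a$. The column equation in (6) gives

$$\frac{\eta_i}a\le\sum_{i'>i}|d_{i'j}|\le a\sum_{i'>i}\eta_{i'}\le\frac{a\eta_i}{4a^2-1}<\frac{\eta_i}a,$$

which is impossible.

It follows that all arrays of positive weight agree in every position. So $\mu=e_l$ for some $l$, and $x_{ij}=x_{ij}^l$ for all $i,j$.

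Conversely, take $\mu=e_l$, $x_{ij}=x^l_{ij}$ and any $w\in P_l$. These values extend uniquely to a solution of (1), (5) and (6), and (7) is tight there. The variables $x_{ij}$ and their multipliers depend only on $l$, so they are linear functions of $\mu$. Projection onto $(\mu,w)$ is thus an affine isomorphism from the face to $\mathcal C$. □

### 5.2 The two sides of the threshold

*Proof of the lower bound in Theorem 1* By enlarging $C$, we may assume that $k\ge11$. Set

$$a=\lfloor\sqrt{k-2}\rfloor-1,\qquad L=\Big\lfloor\big(4^a/(a+1)\big)^a\Big\rfloor-1,\qquad m=\Big\lfloor\frac{n-k-2L-2}L\Big\rfloor.$$

Then $2\le L\le4^k\le n^{1-\epsilon}$ and $\log L=2k-O(\sqrt k\log k)$. Also $m\ge1$ for large $n$.

Apply Proposition 7 with $p=0$, followed by Proposition 8(b). The instance has $a^2+2a+3\le k$ variables in $I$ and $mL+2L+2\le n-k$ outside $I$, so it can be padded to the required size.

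The number $(mL)!/(m!)^L$ is the largest of at most $(mL+1)^L$ multinomial coefficients whose sum is $L^{mL}$. Since $mL\ge n-k-3L-2$, we obtain

$$\log F(n,k)\ge mL\log L-L\log(n+1)\ge n\log L-O(n^{1-\epsilon}\log n).$$

This is at least $n(\log L-1)$ for large $n$. □

*Proof of the lower bound in Theorem 2* Apply Proposition 7 with

$$m=1,\qquad L=\lfloor n/20\rfloor,\qquad p=\lfloor\epsilon k/100\rfloor,\qquad M=\lfloor n/(20p)\rfloor.$$

For large $n$ we have $p\ge\epsilon k/200$ and $M\ge\lfloor5n/k\rfloor\ge2n/k$. By (4), the logarithm of the number of facets is at least

$$pL\log M\ge\frac{\epsilon}{5000}\,kn\log\frac{2n}k.$$

The matrix $A$ has $r\le\epsilon k/50+2$ rows, and $L+1+t\le0.21n+2$. It remains to fit the construction into $n$ variables and $k$ rows.

If $k\ge n/2$, use Proposition 8(a). It needs at most $0.23n+5\le k$ variables, all in $I$.

If $k<n/2$, use Proposition 8(b) with the smallest $a$ such that $(4^a/(a+1))^a\ge n$. For large $n$,

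$$a^2+2a=(1+o(1))\log_4n\le(1-\epsilon/3)\,k.$$

Thus the instance has at most $(1-\epsilon/3)k+\epsilon k/50+3\le k$ variables in $I$. It has at most $0.21n+2\le n-k$ variables outside $I$. In both cases, padding completes the proof. □

## 6 Relaxations with the binary variables

We now construct a mixed 0–1 set with a single equation. Its binary variables will describe many parabolic arcs, each carrying exponentially many points. A facet will select two consecutive points on every arc, independently of the other arcs.

### 6.1 Squaring with few binary variables

Exponentially large planar projections of 0/1 polytopes go back to Carstensen [6] and to Kortenkamp et al. [10]. The latter use the binary digits of a number and of its square. We need to define such a set by linear equations, using few auxiliary variables. The recursion below uses Chinese remaindering, in the spirit of the multiplication schemes of [11].

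**Lemma 9** *For each $m\ge2$ there is a set $X_m\subseteq\{0,1\}^s$, with $s\le m\,2^{O(\log^*m)}$, that is defined by linear equations with integer coefficients and has the following property. For suitable integer linear forms $T$ and $V$,*

$$\{(T(\xi),V(\xi)):\xi\in X_m\}=\{(t,t^2):t=0,\dots,2^m-1\}.$$

*Proof* Let $s(m)$ be the least possible number of variables. It is finite, since we may use one variable for each value of $t$. Also $s(m)\ge m$, since $X_m$ has at least $2^m$ elements.

Let $m$ be large. Put $r=\lceil2m/\log m\rceil$ and $\ell=\lceil3\log m\rceil$. By Chebyshev's estimates, we can choose $r$ distinct primes in $(m,m^2]$. Their product exceeds $2^{2m}$.

Introduce binary expansions $T=\sum_{j<m}2^jt_j$ and $V=\sum_{j<2m}2^jv_j$. For each chosen prime $p$, define the linear forms

$$T_p=\sum_{j<m}(2^j\bmod p)\,t_j<2^\ell,\qquad V_p=\sum_{j<2m}(2^j\bmod p)\,v_j<2^{\ell+1}.$$

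Add a copy of $X_\ell$, with forms $T'$ and $V'$, and a number $Z$ with $2\ell+1$ binary digits. Impose

$$T'=T_p,\qquad V'-V_p=p\,(Z-2^{2\ell}).$$

Given $T$ and $V$, these equations are solvable exactly when $V\equiv T^2\pmod p$. Both $V$ and $T^2$ lie in $[0,2^{2m})$. Hence the equations for all $r$ primes are solvable exactly when $V=T^2$.

This proves $s(m)\le3m+r(s(\ell)+2\ell+1)$. Since $r\ell\le7m$ for large $m$, and $s(\ell)\ge\ell$, it follows that

$$\frac{s(m)}m\le31\,\frac{s(\ell)}\ell.$$

The map $m\mapsto\lceil3\log m\rceil$ reaches a bounded value after $O(\log^*m)$ iterations. □

### 6.2 One equation

**Proposition 10** *For all sufficiently large $n$ there are $d<n$, a set $J\subseteq\{1,\dots,d\}$, and integer data $a,b$ such that*

$$\operatorname{conv}\{x\in[0,1]^d:a^Tx=b,\ x_j\in\{0,1\}\text{ for all }j\in J\}\tag{9}$$

*has at least $2^{n^2/2^{O(\log^*n)}}$ facets.*

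*Proof* We first use several equations, and combine them into one at the end.

*The set.* Let $B=2^m\ge4$ and $L=2^\nu$. Take a copy of $X_m$, representing $T$ and $T^2$, and a copy of $X_{m+\nu+1}$, representing $U$ and $U^2$. Add $\nu$ binary digits representing $l\in\{0,\dots,L-1\}$, and impose $U=2Bl+T$. Call the resulting 0–1 set $X$, and denote its elements by $\xi$. Every pair $(l,T)$ with $0\le l<L$ and $0\le T<B$ occurs in $X$.

Put $D=2(m+\nu+1)$ and $\Lambda=2^D-1$. The quantity

$$W=U^2+2T(B-T)+2\Lambda$$

is an affine function of $\xi$ on $X$, with values in $[2\Lambda,3\Lambda]$.

A *register* is a number $\sum_{j<D}2^jd_j$ in which each digit $d_j$ is the sum of four binary variables. Add two registers $E_1,E_2$, a binary variable $\omega$, and continuous variables $u_0,\dots,u_{2L-1}\in[0,1]$. Impose

$$E_1-E_2=W-5\Lambda\omega,\tag{10}$$

$$2LB\,u_0+B\sum_{r=1}^{2L-1}u_r=2LB\,\omega+U.\tag{11}$$

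Let $\mathcal K$ be the convex hull of the solutions. For $r\ge1$, define $u_r(s)=\min\{1,\max\{0,s/B-r+1\}\}$. Every $\xi\in X$ extends to solutions of two types:

- type 0: $\ \omega=0$, $E_1=W$, $E_2=0$, $u_0=U/(2LB)$, and $u_r=0$ for $r\ge1$;
- type 1: $\ \omega=1$, $E_1=0$, $E_2=5\Lambda-W$, $u_0=1$, and $u_r=u_r(U)$ for $r\ge1$.

In both types, any representation of the register values is allowed.

*The inequalities.* Choose $t_0,\dots,t_{L-1}\in\{0,\dots,B-2\}$ arbitrarily. For $s=2Bl+t$ with $0\le t\le B$, put

$$H(s)=s^2+2t(B-t)+2\Lambda+(t-t_l)(t-t_l-1).$$

The terms in $t^2$ cancel, so $H$ is affine on each interval $[2lB,(2l+1)B]$. Extend $H$ to $[0,(2L-1)B]$ by linear interpolation. On $X$ we have

$$H(U)-W=(T-t_l)(T-t_l-1)\ge0.\tag{12}$$

At the breakpoints, $H(rB)-r^2B^2-2\Lambda$ lies in $[0,B^2)$. Thus the increments $\Delta_r=H(rB)-H((r-1)B)$ satisfy $(2r-2)B^2<\Delta_r<2rB^2$. In particular, they are positive and increasing. We claim that

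$$W-E_1\le H(0)\,\omega+\sum_{r=1}^{2L-1}\Delta_ru_r\tag{13}$$

is valid for $\mathcal K$.

If $\omega=0$, the left side equals $-E_2$ by (10), and the right side is nonnegative. If $\omega=1$, then (11) gives $B\sum_{r\ge1}u_r\ge U$. Subject to this condition, the right side is minimized at $u_r=u_r(U)$, where it equals $H(U)$. Validity now follows from (12).

All points of type 0 are tight for (13). By (12), a point of type 1 is tight exactly when $T\in\{t_l,t_l+1\}$. So the $(B-1)^L$ inequalities (13) define distinct proper faces.

*The faces are facets.* Let $\phi$ be an affine function that vanishes at all tight points. We show that, on $\mathcal K$, it is a multiple of the slack of (13).

Every integer in $[2\Lambda,3\Lambda]$ has a register representation with all digits in $\{2,3\}$. Starting from it, we may exchange a one and a zero within a digit. We may also lower digit $j$ by two and raise digit $j+1$ by one. Neither operation changes the value.

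Apply these operations to $E_1$ at a point of type 0, and to $E_2$ at a tight point of type 1. They show that, in each register, the coefficients of $\phi$ agree within a digit and double from one digit to the next. So $\phi$ depends on the registers only through $E_1$ and $E_2$.

Add multiples of (10) and (11) to eliminate $E_2$ and $u_0$ from $\phi$. Then subtract a multiple of the slack of (13) to eliminate $E_1$. What remains has the form

$$\phi_0(\xi)+\gamma\omega+\sum_{r\ge1}\gamma_ru_r,$$

with $\phi_0$ affine. The points of type 0 show that $\phi_0$ vanishes on $X$.

The tight points of type 1 now show that $\gamma+\sum_r\gamma_ru_r(s)$ has two zeros in each interval $[2lB,(2l+1)B]$. This function of $s$ is affine on each such interval, so it vanishes at $s=0,B,\dots,(2L-1)B$. Hence $\gamma$ and all $\gamma_r$ are zero, as required.

*Aggregation and size.* We combine the equations in the classical way [5]. Let $\rho_0$ be the residual of (11), and let $\rho_1,\rho_2,\dots$ be the residuals of the other equations. The latter involve only binary variables and are integers. Choose an integer $M\ge2$ such that $|\rho_i|\le M-1$ on the unit cube for all $i$. In $\sum_iM^i\rho_i$, a nonzero term with $i\ge1$ exceeds in magnitude the sum of all earlier terms. So the single equation $\sum_iM^i\rho_i=0$ is equivalent to the whole system, and $\mathcal K$ has the form (9).

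Finally, let $L$ be the largest power of two not exceeding $n/4$. Let $m=\lfloor n/C_1^{\log^*n}\rfloor$, where $C_1$ is a large constant. There are $2L\le n/2$ continuous variables. For large $n$ we have $\nu+1\le m$. By Lemma 9, there are $m\,2^{O(\log^*n)}$ binary variables, which is less than $n/2$ if $C_1$ is large enough. The logarithm of the number of facets is at least

$$L\log(B-1)\ge n(m-1)/8.\qquad\square$$

*Proof of the lower bound in Theorem 3* Start from the variables of (9), with zero data, and pad to $n-1$ variables. Put any $k-1$ of them in $I$. Their rows say only that their multipliers vanish. Impose $a^Tx=b$ by Lemma 4. The resulting $Q$ has nonzero entries only in the new row and column.

Now pass to the face of $\operatorname{conv}(R_I^\delta)$ on which, in addition, $x_j=\delta_j$ for $j\in J$ and $\delta_j=1$ for all other $j$. This face is affinely isomorphic to (9). □

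The polytope (9) is a face of the mixed 0–1 knapsack polytope obtained by relaxing its equation to $a^Tx\le b$. It is also isomorphic to a face of the single-node flow polytope $\operatorname{conv}\{(x,\delta):a^Tx\le b,\ 0\le x\le\delta,\ \delta\text{ binary}\}$, with inflows and outflows allowed. So the bound of Proposition 10 holds for both families.

## 7 Concluding remarks

The base 4 is due to the fixed charge multiplier $y^0$. The formulation of [15] has $y^0=0$, so its rows have three states and Proposition 5 applies with $K=3^k$. In Proposition 8(b) we may then use all arrays over $\{\mathsf Z,\ast,\mathsf Y^1\}$, because tightness of (7) alone forces $\mu$ to be a unit vector. The same proofs therefore place the threshold at $\log_3n$ when there are no fixed charges.

Lin and Vandenbussche assume that their a priori upper bounds $\bar y_i^0,\bar y_i^1,\bar z_i$ on the multipliers are positive. We have not required this, but four extra variables with zero linear and diagonal coefficients will ensure it. Join two of them to every old variable by a large positive coefficient, and to each other by $-1$. Join the other two to every old variable by a large negative coefficient, and to each other by $+1$. On the face where all four vanish, the old rows are unchanged. Each new $g_i$ has constant sign there, so its multipliers are linear in $x$, and our faces are preserved.

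Three questions remain open. Theorems 1 and 2 do not determine $F(n,k)$ when $k=(1+o(1))\log_4n$. Theorem 1 does not give the exact exponential growth rate for a fixed $k\ge2$. Finally, the face on which all $\delta_j=1$ shows that $F^\delta(n,k)\ge F(n,k)$, so $\log F^\delta(n,k)=\Theta(n^2)$ whenever $k=\Omega(n)$. We do not know whether this also holds for $k=1$. A version of Lemma 9 with $O(m)$ variables would prove that it does.

## References

1. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
3. Bárány, I., Pór, A.: On 0-1 polytopes with many facets. Adv. Math. **161**, 209–228 (2001)
4. Billera, L.J., Sturmfels, B.: Fiber polytopes. Ann. Math. **135**, 527–549 (1992)
5. Bradley, G.H.: Transformation of integer programs to knapsack problems. Discrete Math. **1**, 29–45 (1971)
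6. Carstensen, P.J.: Complexity of some parametric integer and network programming problems. Math. Program. **26**, 64–75 (1983)
7. Fleiner, T., Kaibel, V., Rote, G.: Upper bounds on the maximal number of facets of 0/1-polytopes. Eur. J. Comb. **21**, 121–130 (2000)
8. Giannessi, F., Tomasin, E.: Nonconvex quadratic programs, linear complementarity problems, and integer linear programs. In: Fifth Conference on Optimization Techniques, Part I. Lecture Notes in Computer Science, vol. 3, pp. 437–449. Springer, Berlin (1973)
9. Huber, B., Rambau, J., Santos, F.: The Cayley trick, lifting subdivisions and the Bohne–Dress theorem on zonotopal tilings. J. Eur. Math. Soc. **2**, 179–198 (2000)
10. Kortenkamp, U.H., Richter-Gebert, J., Sarangarajan, A., Ziegler, G.M.: Extremal properties of 0/1-polytopes. Discrete Comput. Geom. **17**, 439–448 (1997)
11. Lempel, A., Seroussi, G., Winograd, S.: On the complexity of multiplication in finite fields. Theor. Comput. Sci. **22**, 285–296 (1983)
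12. Lin, T.-C., Vandenbussche, D.: Box-constrained quadratic programs with fixed charge variables. J. Glob. Optim. **41**, 75–102 (2008)
13. Padberg, M.W., Van Roy, T.J., Wolsey, L.A.: Valid linear inequalities for fixed charge problems. Oper. Res. **33**, 842–861 (1985)
14. Richard, J.-P.P., de Farias, I.R. Jr., Nemhauser, G.L.: Lifted inequalities for 0-1 mixed integer programming: basic theory and algorithms. Math. Program. **98**, 89–113 (2003)
15. Vandenbussche, D., Nemhauser, G.L.: A polyhedral study of nonconvex quadratic programs with box constraints. Math. Program. **102**, 531–557 (2005)
16. Vielma, J.P., Nemhauser, G.L.: Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. Math. Program. **128**, 49–72 (2011)
17. Xu, T., Fattahi, S., Gómez, A., Küçükyavuz, S.: Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385 (2026)
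18. Yıldırım, E.A.: Relaxations of KKT conditions do not strengthen finite RLT and SDP-RLT bounds for nonconvex quadratic programs. arXiv:2506.09892 (2025)
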